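# Stand-Alone Encompassing Tests for Calibrated Risk Forecasts: A Characterization and Sharp Power Bounds for the Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which risk measures admit encompassing tests that use no auxiliary forecasts. Among the monotone, translation equivariant and Wasserstein–Lipschitz risk measures, they are exactly those that are quasi-convex or quasi-concave in mixtures. For these, given a conditional moment bound, one test keeps its level in finite samples under arbitrary dynamics and is consistent against every stationary ergodic alternative with a calibrated benchmark forecast. For all others, some such alternative escapes every valid test, and encompassing among ideal forecasters can run in cycles. The Expected Shortfall (ES) belongs to the first group and the Range Value at Risk to the second. For the ES and bounded i.i.d. alternatives with regular densities, we also find the cost of withholding Value at Risk forecasts. The minimax rate against smooth calibrated alternatives is unchanged when the smoothness exceeds a quarter of the dimension, and the local efficiency against symmetric deviations is one half.

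## 1 Introduction

The Basel rules base market risk capital on the Expected Shortfall (ES), so supervisors need to compare ES forecasts. The usual tool, a strictly consistent loss function, exists only for the pair of ES and Value at Risk (VaR) (Gneiting, 2011; Fissler and Ziegel, 2016). An evaluator who receives ES forecasts alone cannot use it.

Dimitriadis and Schnaitmann (2021) propose encompassing tests as a way out. These ask whether a rival forecast adds information to a benchmark. Their *strict* test replaces the missing VaR by a parametric function of the ES forecasts. If that function is wrong, the test concerns a pseudo-true parameter instead of the ES. They leave conditional ES encompassing tests open and name the Range Value at Risk (RVaR) as a further target. Behind their proposal lies a basic question: when can encompassing be tested from forecasts of a risk measure alone, without a model for its auxiliary quantities?

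In this paper, we answer this question for all monotone, translation equivariant and Wasserstein–Lipschitz risk measures. We ask for power against *calibrated* benchmarks, which use part of the observed information correctly. A loss function requires the sublevel sets *and* the superlevel sets of the risk measure to be convex under mixing. We show that a stand-alone encompassing test exists if and only if *one* of the two families is convex.

In that case, given a conditional moment bound, a single conditional test is valid in finite samples under arbitrary dynamics. It detects every stationary ergodic calibrated alternative. Otherwise, a calibrated benchmark can be wrong on every day, next to a correct rival, and no valid test has power above its level. The encompassing relation itself then fails as a selection rule, because every tournament can occur among ideal forecasters. The ES and all spectral risk measures in our class lie on the good side. The RVaR does not, although it is jointly elicitable with two quantiles (Fissler and Ziegel, 2021).

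The mechanism is simple for the ES. Any guess of the VaR yields a lower bound for the ES of returns, so overstated risk can be detected without a correct VaR model. Moreover, if new information changes a calibrated ES forecast at all, it must sometimes reveal that risk was overstated.

We then quantify what is lost by looking in one direction only, for bounded i.i.d. alternatives with regular densities. With $d$ covariates and Hölder smoothness $s>d/4$, a stand-alone ES test detects calibrated alternatives at the rate $n^{-2s/(4s+d)}$. Knowledge of the VaR would not improve this rate. We also compute the local power envelope. Against symmetric deviations, withholding the VaR costs exactly half of the sample.

Forecast encompassing originates with Chong and Hendry (1986) and Mizon and Richard (1986). Giacomini and Komunjer (2005) treat conditional encompassing for quantiles, and Dimitriadis et al. (2023) treat joint VaR and ES encompassing on the boundary. Bayer and Dimitriadis (2022) and Wang and Yu (2026) backtest the ES without VaR forecasts, using a working regression and time series models respectively. Li et al. (2026) estimate ES regressions without a parametric quantile model. The one-sided bias of the ES proxy that we use is known from Acerbi and Székely (2017). Convexity under mixing is linked to weak time consistency by Weber (2006) and to backtesting by Wang et al. (2022). Our general test uses betting supermartingales, as do the latter paper and Casgrain et al. (2024). To our knowledge, the characterization and the two power results are new.

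Section 2 states the characterization and Section 3 the power results for the ES. Section 4 classifies common risk measures, and Section 5 concludes. Appendix A contains the proofs.

## 2 Theory

Fix $r\in[1,\infty)$. Let $\mathcal P_r$ be the set of distributions on $\mathbb R$ with finite $r$-th moment, and let $d_r$ be the Wasserstein distance of order $r$. Outcomes are returns, so low values are bad, and they have finite $r$-th moments.

**Assumption 2.1.** The risk measure $\rho:\mathcal P_r\to\mathbb R$ is

- (a) nondecreasing in first-order stochastic dominance,
- (b) translation equivariant: shifting $F$ by $c$ changes $\rho(F)$ by $c$,
- (c) Lipschitz: $|\rho(F)-\rho(G)|\le L\,d_r(F,G)$ for some $L<\infty$.

We write $\rho(Y|\mathcal G)$ for $\rho$ applied to the conditional law of $Y$ given $\mathcal G$. Relations between random variables hold almost surely. A test has level $\tau\in(0,1)$ if its null rejection probability is at most $\tau$. Tests may be randomized.

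### 2.1 The Encompassing Relation

Without a loss function, encompassing has to be defined through information.

**Definition 2.2 (Encompassing).** An *ideal* forecaster with information $\mathcal G_i$ reports $f_i=\rho(Y|\mathcal G_i)$. Forecaster $i$ *encompasses* forecaster $j$ if $\rho(Y|\mathcal G_i\vee\mathcal G_j)=f_i$. The relation is *strict* if, in addition, $j$ does not encompass $i$.

**Definition 2.3 (One-Sided Risk Measures).** We call $\rho$ *quasi-convex* if
$$\rho(\lambda F+(1-\lambda)G)\le\max\{\rho(F),\rho(G)\}\quad\text{for all }F,G\in\mathcal P_r,\ \lambda\in[0,1].$$
We call it *quasi-concave* if the left-hand side is always at least $\min\{\rho(F),\rho(G)\}$. It is *one-sided* if it has at least one of these properties.

Both properties refer to mixtures of distributions, not to portfolios.

### 2.2 Stand-Alone Encompassing Tests

At time $t$, the evaluator observes a finite-dimensional vector $W_t$. It contains the benchmark forecast $f_t$ for $Y_{t+1}$, a positive number $b_t$, and any rival forecasts and instruments. Let $\mathcal O_t=\sigma(W_u,Y_u:u\le t)$. The sample is $(W_t,Y_{t+1})$, $t=1,\dots,n$, and "i.i.d." refers to these pairs.

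**Definition 2.4 (Null Hypothesis).** $\mathbb H_0$ holds if, for some filtration $\mathcal F_t\supseteq\mathcal O_t$ and all $t\geq 1$,
$$\rho(Y_{t+1}|\mathcal F_t)=f_t,\qquad \mathbb E\big[|Y_{t+1}|^{r+1}\,\big|\,\mathcal F_t\big]\le b_t. \tag{2.1}$$

For the ES, the first condition is the ES equation of Dimitriadis and Schnaitmann (2021) at the encompassing weights. We impose no quantile equation, stationarity or mixing, and $\mathcal F_t$ may contain private information. Some tail bound is needed even for the mean (Bahadur and Savage, 1956). It may vary over time, for instance as a multiple of $f_t^2$.

**Definition 2.5 (Calibrated Alternative).** A stationary ergodic process $(W_t,Y_t)_{t\in\mathbb Z}$ is a *calibrated alternative* if
$$f_0=\rho(Y_1|\mathcal H)\ \text{ for some }\mathcal H\subseteq\mathcal O_0,\qquad \mathbb P\big(\rho(Y_1|\mathcal O_0)\ne f_0\big)>0 .$$

The case $\mathcal H=\sigma(f_0)$ is auto-calibration. The evaluator need not know $\mathcal H$. Calibration matters only for power.

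We now define one test for every $\rho$. Let $\mathcal M_b=\{G:\int|y|^{r+1}dG\le b\}$. Let $\mathcal V$ be a countable dense subset of the unit ball of $C_0(\mathbb R)$, the continuous functions vanishing at infinity. For $v\in\mathcal V$, put
$$m_v(f,b)=\sup\Big\{\int v\,dG:\ G\in\mathcal M_b,\ \rho(G)=f\Big\},\qquad \sup\emptyset=-1 .$$
Let $\mathcal A$ be the countable algebra generated by comparing the coordinates of $W_u$ and $Y_u$, $u\le0$, with rational numbers. Enumerate all triples $(v_k,A_k,\lambda_k)$ with $v_k\in\mathcal V$, $A_k\in\mathcal A$ and rational $\lambda_k\in(0,1/4]$. Let $I_{k,t}$ indicate the event $A_k$ shifted to time $t$, with $I_{k,t}=0$ while the required lags are unavailable. Define
$$E_n=\sum_{k\ge1}2^{-k}\prod_{t=1}^n\Big(1+\lambda_kI_{k,t}\big\{v_k(Y_{t+1})-m_{v_k}(f_t,b_t)\big\}\Big), \tag{2.2}$$
and reject as soon as $E_n\ge1/\tau$.

**Proposition 2.6.** Under Assumption 2.1 and $\mathbb H_0$, $\mathbb P(\sup_nE_n\ge1/\tau)\le\tau$.

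### 2.3 The Characterization

For a quasi-convex risk measure, information cannot revise an ideal forecast downwards only.

**Lemma 2.7.** Let $\rho$ be quasi-convex and satisfy Assumption 2.1. Let $\mathcal H\subseteq\mathcal G$ and $A\in\mathcal H$, and let $c$ be $\mathcal H$-measurable with $\rho(Y|\mathcal G)\le c$ on $A$. Then $\rho(Y|\mathcal H)\le c$ on $A$. If $\rho(Y|\mathcal H)=c$ on $A$, then $\rho(Y|\mathcal G)=c$ on $A$.

**Theorem 2.8 (Existence of Stand-Alone Tests).** Under Assumption 2.1, the following statements are equivalent.

- (a) $\rho$ is one-sided.
- (b) Every part of irrelevant information is irrelevant: if $\mathcal H\subseteq\mathcal K\subseteq\mathcal G$ and $\rho(Y|\mathcal G)=\rho(Y|\mathcal H)$, then $\rho(Y|\mathcal K)=\rho(Y|\mathcal H)$.
- (c) Strict encompassing has no cycles among ideal forecasters whose forecasts take finitely many values.
- (d) For each i.i.d. calibrated alternative, there are a sample size and a test with power above $\tau$ that has level $\tau$ under all i.i.d. laws satisfying (2.1) with $\mathcal F_t=\mathcal O_t$.
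- (e) Under every calibrated alternative, $\liminf_n n^{-1}\log E_n>0$ almost surely.

If they fail, every finite tournament is the strict encompassing relation of some ideal forecasters on a finite probability space. Moreover, (d) then fails at a bounded alternative in which both forecasts are auto-calibrated, the rival is correct and the benchmark is wrong on every day.

Statement (d) asks for very little. Its test may be tailored to the alternative and need not cope with dependence or private information. By the theorem, either this already fails, or the single test (2.2) is valid on all of $\mathbb H_0$ and detects every calibrated alternative.

## 3 Power of Stand-Alone Tests for the Expected Shortfall

### 3.1 A Test Statistic for the ES

Fix $\alpha\in(0,1)$ and let $\mathrm{ES}(F)=\alpha^{-1}\int_0^\alpha Q_F(u)\,du$, where $Q_F$ is the quantile function. Assumption 2.1 holds with $r=1$, and we write $e_t$ for $f_t$. By Rockafellar and Uryasev (2002),
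$$\mathrm{ES}(F)=\max_z\int Z(z,y)\,dF(y),\qquad Z(z,y)=z-\frac{(z-y)_+}{\alpha}, \tag{3.1}$$
and the maximizers are the $\alpha$-quantiles. Hence the ES is convex in mixtures, and therefore one-sided.

For $\mathcal H\subseteq\mathcal G$ with conditional quantiles $q_{\mathcal H}$ and $q_{\mathcal G}$, (3.1) gives
$$\mathbb E\big[\mathrm{ES}(Y|\mathcal G)-\mathrm{ES}(Y|\mathcal H)\big]=\mathbb E\big[Z(q_{\mathcal G},Y)-Z(q_{\mathcal H},Y)\big]\ge0, \tag{3.2}$$
as in Holzmann and Eulert (2014). Among ideal forecasters with unique quantiles, ES encompassing thus forces VaR encompassing.

**Proposition 3.1.** Let $z_t\in\mathbb R$ and $w_t\in[0,2]$ be $\mathcal O_t$-measurable, and set
$$T_n=\frac{\alpha}{2\sqrt n}\sum_{t=1}^n\frac{w_t}{\sqrt{b_t}}\big\{Z(z_t,Y_{t+1})-e_t\big\}.$$
Under $\mathbb H_0$, $\mathbb P(T_n\ge\tau^{-1/2})\le\tau$ for every $n$.

The evaluator's own guess $z_t$ replaces the VaR forecast. A poor guess can cost power, but it cannot inflate the size, because the weights are nonnegative.

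### 3.2 The Minimax Separation Rate

Let $W_t=(e_t,b_t,X_t)$ with $X_t\in[0,1]^d$. The first coordinate $X^{(1)}$ carries the benchmark's information, for example as a monotone transformation of $e_t$. The others are rivals or instruments. Fix $d\ge2$, $s>d/4$ and $C\ge4$.

**Definition 3.2 (Smooth Calibrated Alternatives).** $\mathbb A(\varepsilon)$ consists of the i.i.d. laws with $|Y|\le1$ and $b_t=1$ such that

- (a) the density of $X$ on $[0,1]^d$ and that of $Y$ given $X$ on $[-1,1]$ lie in $[1/C,C]$,
- (b) $e=\mathrm{ES}(Y|X^{(1)})$, and the $\alpha$-quantile $q^0$ of $Y$ given $X^{(1)}$ has $1/2$-Hölder norm at most $C$,
- (c) the $\alpha$-quantile $q^1$ of $Y$ given $X$ and the deviation $\Delta=\mathrm{ES}(Y|X)-e$ have $s$-Hölder norms at most $C$,
- (d) $\mathbb E|\Delta|\ge\varepsilon$.

**Theorem 3.3 (No Loss in Rate).** Let $\varepsilon_n=n^{-2s/(4s+d)}$. For each $\beta\in(0,1)$, there are $\bar c,\underline c>0$ with the following properties.

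- (a) Some test has level $\tau$ under all of $\mathbb H_0$ for every $n$, and power at least $1-\beta$ throughout $\mathbb A(\bar c\varepsilon_n)$ for all large $n$.
- (b) Every test of level $\tau$ has power at most $\tau+\beta$ somewhere in $\mathbb A(\underline c\varepsilon_n)$. This holds even if the conditional VaR is a known constant.

This is the classical rate for testing a mean regression (Guerre and Lavergne, 2002). Two obstacles arise here. Only nonnegative weights are allowed, and for $s<d/2$ the conditional VaR cannot be learned at the rate $n^{-1/4}$ that plug-in arguments need. Calibration removes the first, because it makes adding a constant to the weights almost free. Identity (3.2) removes the second: if the benchmark's own VaR is a poor guess, then $\mathbb E\Delta$ is large and easy to detect.

### 3.3 The Local Power Envelope

Let $P_0$ be an i.i.d. law with $|Y|\le1$, $b_t=1$ and $e=\mathrm{ES}(Y|W)$. Suppose that the density of $Y$ given $W$ lies in $[1/C,C]$ on $[-1,1]$, and let $q(W)$ be its $\alpha$-quantile. Put $U=Z(q(W),Y)-e$ and $\sigma^2=\mathbb E_0[U^2|W]$. For a bounded function $\delta$ of $W$, define the law of one observation by
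$$\frac{dP_n}{dP_0}=1+\frac{\delta\,U}{\sigma^2\sqrt n}. \tag{3.3}$$
Under $P_n$, the conditional ES is $e+\delta/\sqrt n+O(1/n)$. Set
$$\mathcal I=\mathbb E_0[\delta^2/\sigma^2],\qquad \mathcal I_+=\mathbb E_0[\delta_+^2/\sigma^2],\qquad z_\tau=\Phi^{-1}(1-\tau).$$

**Theorem 3.4 (The Cost of Withholding the VaR).** Among the tests of level $\tau$ under all laws in $\mathbb H_0$ with $|Y_t|\le1$, the supremum of the power against $P_n$ converges to
$$\Phi\big(\sqrt{\mathcal I_+}-z_\tau\big).$$
If the level is required only for those null laws under which $q(W_t)$ is a conditional $\alpha$-quantile given $\mathcal F_t$, the limit is $\Phi(\sqrt{\mathcal I}-z_\tau)$.

The relative efficiency of stand-alone testing is thus $\mathcal I_+/\mathcal I$. It equals $1/2$ when $\delta/\sigma$ is symmetric about zero. It vanishes when $\delta\le0$, so a benchmark that only understates risk, and only slightly, cannot be detected. This is why we ask for power against calibrated benchmarks.

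## 4 Application to Common Risk Measures

Consider $\rho_\kappa(F)=\int_0^1Q_F(u)\kappa(u)\,du$, where $\kappa$ is a probability density in $L^p(0,1)$ for some $p>1$. By Hölder's inequality, Assumption 2.1 holds with the conjugate exponent $r$. The next result is essentially known from rank-dependent utility theory (Wakker, 1994; Wang and Wu, 2025), and we include a short proof.

**Proposition 4.1.** $\rho_\kappa$ is one-sided if and only if $\kappa$ agrees almost everywhere with a monotone function.

By Theorem 2.8, the weighted quantile averages with a stand-alone encompassing test are exactly the spectral risk measures and their mirror images. The RVaR has $\kappa\propto1_{(\alpha_1,\alpha_2)}$ with $0<\alpha_1<\alpha_2<1$, so it has no such test. Joint tests that also use its two quantile forecasts are not affected.

**Example 4.2 (Coherence Is Not Sufficient).** The mean-semideviation measure $\rho(Y)=\mathbb E\min(Y,\mathbb EY)$ is coherent, up to sign, and satisfies Assumption 2.1. With $\delta_y$ denoting a point mass, it vanishes at
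$$F_1=\delta_0,\qquad F_2=\tfrac12\delta_{-1}+\tfrac12\delta_3,\qquad F_3=\tfrac34\delta_{-1}+\tfrac14\delta_{15}.$$
It equals $-1/8$ at $(F_1+F_2)/2$ and $1/8$ at $(F_2+F_3)/2$. Hence it is not one-sided.

## 5 Conclusion

Encompassing tests can compare forecasts that no loss function can compare. Under Assumption 2.1 and for calibrated benchmarks, they can do so exactly for the one-sided risk measures. The same condition prevents cycles in forecast selection. For the ES, in the bounded settings of Section 3, withholding the VaR leaves the minimax rate intact and halves the local efficiency against symmetric deviations.

The results have limits. The finite-sample critical values are conservative, and the tests attaining the envelope in Theorem 3.4 depend on the alternative. We have not determined the separation rate for $s\le d/4$ or for dependent alternatives, and we report no numerical evidence.

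## Appendix A: Proofs

**Proof of Proposition 2.6.** Each $\mathcal M_b$ is $d_r$-compact, $\rho$ is continuous, and the $(r+1)$-th moment is lower semicontinuous. Hence $m_v$ is upper semicontinuous, and so measurable. Every factor in (2.2) is at least $1/2$. Under $\mathbb H_0$, we have $\mathbb E[v(Y_{t+1})|\mathcal F_t]\le m_v(f_t,b_t)$. Thus $E_n$ is a nonnegative supermartingale with $E_0=1$, and Ville's inequality applies. ∎

**Proof of Lemma 2.7.** First let $c$ be a constant, and let $F=\int G\,\pi(dG)\in\mathcal P_r$ with $\pi(\rho\le c)=1$. Averages of i.i.d. draws from $\pi$ converge almost surely to $F$, weakly and with their $r$-th absolute moments, hence in $d_r$. Quasi-convexity and continuity give $\rho(F)\le c$.

Suppose also that $\pi(\rho<c)>0$. We claim that $\rho(F)<c$. Split $\pi$ at a set $\{\rho\le c-\eta\}$ of positive mass $p$, where $\eta>0$. If $p=1$, the first step proves the claim. Otherwise, it gives $F=pG+(1-p)G'$ with $\rho(G)<c$ and $\rho(G')\le c$.

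Put $F_u=uG+(1-u)G'$, and suppose that $\rho(F_u)=c-a$ with $a>0$. Let $G''$ be $G'$ shifted down by $a$, so that $\rho(G'')\le c-a$. For $\theta\in(0,1)$, the law $F_{\theta u}=\theta F_u+(1-\theta)G'$ is within distance $a(1-\theta)^{1/r}$ of $\theta F_u+(1-\theta)G''$. Therefore
$$\rho(F_{\theta u})\le c-a+La(1-\theta)^{1/r}.$$
This is below $c$ whenever $L(1-\theta)^{1/r}<1$, a condition that does not involve $a$. Take $\theta=p^{1/k}$ with $k$ large and iterate $k$ times from $u=1$. This yields $\rho(F)=\rho(F_p)<c$.

Finally, let $\pi$ be the regular conditional distribution, given $\mathcal H$, of the random law of $Y$ given $\mathcal G$. Its barycenter is the law of $Y$ given $\mathcal H$. Applying the two facts at almost every point of $A$ proves the lemma. ∎

**Proof of Theorem 2.8.** We first assume (a) and treat quasi-convex $\rho$. For quasi-concave $\rho$, Lemma 2.7 applies to $-\rho(-Y)$, and the same arguments hold with the inequalities for $\rho$ reversed.

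*(a) implies (b).* Let $f=\rho(Y|\mathcal H)=\rho(Y|\mathcal G)$. The first part of Lemma 2.7, for $\mathcal K\subseteq\mathcal G$, gives $\rho(Y|\mathcal K)\le f$. The second part, for $\mathcal H\subseteq\mathcal K$, gives equality.

*(a) implies (c).* Suppose that $i$ encompasses $i+1$ around a cycle. Let $c_1>c_2>\dots$ list all forecast values. We show by induction on $k$ that the event $\{f_i=c_k\}$ does not depend on $i$. On $A=\{f_{i+1}=c_k\}$, the induction hypothesis gives $f_i\le c_k$. Lemma 2.7, for $\mathcal G_{i+1}\subseteq\mathcal G_i\vee\mathcal G_{i+1}$, gives $f_i=c_k$ on $A$. These inclusions around the cycle force equality. So all forecasts coincide, and no relation in the cycle is strict.

*(a) implies (e).* Let $F_0$ be the law of $Y_1$ given $\mathcal O_0$. If $\rho(F_0)\le f_0$ almost surely, Lemma 2.7 would give equality. Hence $\rho(F_0)>f_0$ with positive probability.

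On this event, $F_0$ lies outside $\{G\in\mathcal M_{b_0}:\rho(G)\le f_0\}$. This set is convex and $d_r$-compact, and hence weak\*-compact in the dual of $C_0(\mathbb R)$. Strict separation gives $v\in\mathcal V$ with $\int v\,dF_0>m_v(f_0,b_0)$. If the set is empty, any $v$ of norm below one will do.

As $\mathcal V$ is countable, one fixed $v$ works with positive probability. For $D=v(Y_1)-m_v(f_0,b_0)$, some $A\in\mathcal O_0$ therefore has $\mathbb E[D1_A]>0$. Since $|D|\le2$ and $\mathcal A$ generates $\mathcal O_0$, we may take $A\in\mathcal A$. Then $\mathbb E\log(1+\lambda D1_A)>0$ for a small rational $\lambda$. By the ergodic theorem, the corresponding product in (2.2) grows exponentially.

*(e) implies (d).* This follows from Proposition 2.6.

*If (a) fails, so does (b).* As $\rho$ is not quasi-convex, some mixture of two laws $F_1,F_2$ has a larger value than both. By continuity, we may take both laws finitely supported. Shift the one with the smaller value upwards until the values agree. By monotonicity, the value of the mixture does not fall. After a common translation, the mixture $F^+$ satisfies
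$$\rho(F^+)>0=\rho(F_1)=\rho(F_2).$$
As $\rho$ is not quasi-concave, we likewise obtain a mixture $F^-$ of finitely supported laws $F_3,F_4$ with $\rho(F^-)<0=\rho(F_3)=\rho(F_4)$. By continuity, $\rho(pF^++(1-p)F^-)=0$ for some $p\in(0,1)$.

Draw $S\in\{1,2,3,4\}$ with the resulting mixture weights, let $Y\sim F_S$ given $S$, and put $R=1_{\{S\le2\}}$. Then
$$\rho(Y)=0,\qquad \rho(Y|S)=0,\qquad g:=\rho(Y|R)\ \text{ is never zero}. \tag{A.1}$$
This contradicts (b).

*If (a) fails, so does (c).* In the spirit of McGarvey (1953), we combine copies of (A.1). Fix a tournament. Let $J$ be uniform on its vertices, independent of $(S,Y)$, and known to everybody. On $\{J=j\}$, forecaster $j$ also sees $R$, those who beat $j$ see $S$, and those whom $j$ beats see nothing else. Then $f_j=g1_{\{J=j\}}$.

Suppose that $i$ beats $j$. On $\{J=i\}$, their pooled signal is $R$. Elsewhere, it is $S$ or trivial. By (A.1), the pooled forecast is $f_i$, which differs from $f_j$. So $i$ strictly encompasses $j$. Every tournament is thus realized, including cyclic ones.

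*If (a) fails, so does (d).* Let $P$ be the i.i.d. law with $W=(0,b,g,V)$. Here the benchmark is $0$, the constant $b$ bounds $|Y|^{r+1}$, the rival is $g$, and $V$ is an independent uniform instrument. By (A.1), this is a calibrated alternative with the stated properties. Note that $g$ determines $R$.

We hide $S$ in the instrument, a device related to that of Shah and Peters (2020). Divide $[0,1]$ into $M$ equal intervals. For each value of $R$ and each interval, independently draw a label from the law of $S$ given that value of $R$. Given the labels, keep the law of $W$, and draw $Y$ from the law $F_1,\dots,F_4$ named by the label at $(R,V)$. Each labelling defines an i.i.d. law satisfying (2.1) with $\mathcal F_t=\mathcal O_t$.

Averaged over the labels, the law of the sample agrees with that under $P$ on the event that $V_1,\dots,V_n$ fall into distinct intervals. The power of any test of level $\tau$ is therefore at most $\tau+n^2/M$. Let $M\to\infty$. ∎

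**Proof of Proposition 3.1.** By (3.1), every summand has a nonpositive mean given $\mathcal F_t$. Hence $T_n$ is at most its martingale part. As $Z(z,\cdot)$ is $1/\alpha$-Lipschitz, $\operatorname{Var}(Z(z_t,Y_{t+1})|\mathcal F_t)\le b_t/\alpha^2$. The martingale part thus has variance at most one, and Chebyshev's inequality applies. ∎

**Proof of Theorem 3.3 (a).** Split the sample into three consecutive parts of size $n_0=\lfloor n/3\rfloor$. We learn thresholds on the first and weights on the second, and we test on the third. Learning a direction and testing it on fresh data follows Lundborg et al. (2024). The constants $c_1,c_2,\ldots>0$ depend only on $(\alpha,d,s,C)$, and all stochastic orders are uniform over $\mathbb A(\varepsilon)$, where $\varepsilon=\bar c\varepsilon_n$.

*Step 1: thresholds.* An $s$-Hölder ball on $[0,1]^d$ has a sup-norm $\eta$-net of log-cardinality $O(\eta^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\eta=n^{-s/(2s+d)}$ and truncate the net to $[-1,1]$. Let $\hat q^1$ maximize the average of $Z(q(X),Y)$ on the first part over this net. Define $\hat q^0$ in the same way from $X^{(1)}$, with $(1/2,1)$ in place of $(s,d)$. Put
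$$R_i=\mathbb E\big[Z(q^i,Y)-Z(\hat q^i,Y)\big],\qquad i=0,1,$$
where the expectation is over a fresh observation.

By the density bounds, the excess risk of a candidate $q$ is comparable to $\mathbb E(q-q^i)^2$. As $Z$ is Lipschitz, the variance of its excess loss is at most a multiple of its excess risk. Bernstein's inequality and a union bound over the net give excess risk $O_p(\eta^2+\eta^{-d/s}/n)$, that is,
$$R_0=O_p(n^{-1/2}),\qquad R_1=O_p(n^{-2s/(2s+d)})=o_p(\varepsilon_n). \tag{A.2}$$
From now on, we condition on the first part.

*Step 2: bins.* Divide $[0,1]^d$ into cubes of side $1/J$, where $J=\lceil n^{2/(4s+d)}\rceil$, and each cube into $k^d$ equal cubic bins. There are $m=(kJ)^d$ bins. Let $\pi_j$ be the probability of bin $j$ and $\Delta_j$ the mean of $\Delta$ in it.

On each cube, $\Delta$ is within $O(J^{-s})=O(\varepsilon_n)$ of a polynomial of degree at most $s$. By the equivalence of norms on polynomials and the density bounds, the oscillation of this polynomial on a bin is at most $c_1/k$ times its mean absolute value on the cube. Fix $k\ge2c_1$. Then
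$$\sum_j\pi_j|\Delta_j|\ge\tfrac12\mathbb E|\Delta|-c_2\varepsilon_n. \tag{A.3}$$
Let $N=\lfloor n_0/(2Cm)\rfloor$. Since $s>d/4$, $N$ grows like a positive power of $n$. Also,
$$\sqrt N\varepsilon_n^2\asymp n^{-1/2},\qquad\sqrt N\varepsilon_n\to0,\qquad\sqrt n\,\varepsilon_n\to\infty. \tag{A.4}$$
While $N=0$, the test does not reject.

*Step 3: weights and test.* Put $U^0=Z(\hat q^0,Y)-e$. Under the alternative, $|U^0|\le B:=2/\alpha$. Let $\lambda=1/(8B\sqrt N)$. In bin $j$, let $S_i$ be the sum of the first $i$ values of $U^0$ from the second part. Stop at the first $i$ with $|\lambda S_i|\ge1/2$, or at $N$, and call this index $\nu$. Set $V_j=\lambda S_\nu$ and give the bin the weight $1+V_j$, truncated to $[0,2]$. Bins with fewer than $N$ observations receive weight one.

On the third part, apply Proposition 3.1 twice at level $\tau/2$. The first test uses $\hat q^1$ and weight one, and the second uses $\hat q^0$ and the bin weights. Reject if either rejects. This has level $\tau$ under $\mathbb H_0$.

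Under the alternative, $|V_j|\le5/8$, so the truncation is inactive. By Chernoff's bound, all bins hold at least $N$ observations with probability tending to one. Completing short bins with independent draws, we may therefore treat the $V_j$ as independent.

*Step 4: moments of the weights.* Let $\mu_j$ be the mean of $U^0$ in bin $j$, and put $a_j=\lambda N|\mu_j|\le\sqrt N/8$ and $M_i=\lambda(S_i-i\mu_j)$. By Kolmogorov's inequality, $\max_{i\le N}|M_i|<1/4$ with probability at least $3/4$. On that event, $\nu\ge N\min\{1,1/(4a_j)\}$. Wald's identity gives
$$\mu_j\mathbb EV_j=\lambda\mu_j^2\,\mathbb E\nu\ge\tfrac34|\mu_j|\min(a_j,1/4). \tag{A.5}$$

If $a_j\ge1$, Kolmogorov's inequality also gives $|M_i|<1/2$ for all $i\le\lceil N/a_j\rceil$, with probability at least $1-1/(8a_j)$. On that event, the walk exits on the side of $\mu_j$, so $V_j$ is within $\lambda B$ of $\operatorname{sgn}(\mu_j)/2$. Thus $\operatorname{Var}V_j\le1/(64N)+1/(2a_j)\le1/a_j$. In all cases,
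$$\operatorname{Var}V_j\le\min(1,1/a_j). \tag{A.6}$$

*Step 5: power.* If $\mathbb E\Delta\ge\varepsilon/8$, the summands of the first test are bounded and have mean $\mathbb E\Delta-R_1$. By (A.2) and (A.4), this test rejects with probability tending to one.

Now let $\mathbb E\Delta<\varepsilon/8$, and put $\mu=\mathbb E[U^0|X]$. By (3.1), $\mu\le\Delta$. By calibration, $\mathbb EZ(q^0,Y)=\mathbb Ee$, so $\mathbb E\mu=-R_0$. Hence
$$\mathbb E|\Delta-\mu|=\mathbb E\Delta+R_0 .$$
For $\bar c\ge16c_2$, (A.2) and (A.3) now give $\sum_j\pi_j|\mu_j|\ge\varepsilon/4$ with probability tending to one. On this event, Jensen's inequality for the increasing convex function $x\mapsto\sqrt Nx^2/(1+\sqrt Nx)$ and (A.4) yield, for large $n$,
$$D:=\sum_j\pi_j\min\big(\sqrt N\mu_j^2,|\mu_j|\big)\ge c_3\bar c^2n^{-1/2}.$$

By (A.5), $\sum_j\pi_j\mu_jV_j$ has mean at least $c_4D$. By (A.6) and $\pi_j\le C/m$, its variance is at most $c_5D/(m\sqrt N)$. This is $o(D^2)$, because $m\sqrt{N/n}\asymp\sqrt m\to\infty$. Given the first two parts, the summands of the second test thus have mean
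$$\sum_j\pi_j\mu_j(1+V_j)\ge-R_0+\tfrac12c_3c_4\bar c^2n^{-1/2}$$
with probability tending to one. They are i.i.d. and bounded by $2B$, and $\sqrt nR_0=O_p(1)$. By Chebyshev's inequality, the power eventually exceeds $1-\beta$ if $\bar c$ is large enough. ∎

**Proof of Theorem 3.3 (b).** We use the method of Ingster and Suslina (2003). Under the null, let $X$ and $Y$ be independent and uniform on $[0,1]^d$ and $[-1,1]$, with $e=\alpha-1$. Let $\chi$ equal $-1$ on $(-1,\alpha-1)$, $1$ on $(\alpha-1,2\alpha-1)$, and $0$ elsewhere. Let $\varphi\ne0$ be smooth, supported inside the unit cube, and of zero integral in its second coordinate. With $J$ as above, lower cube corners $x_j$ and signs $\omega_j$, put
$$h_\omega(x)=cJ^{-s}\sum_j\omega_j\varphi\big(J(x-x_j)\big).$$
Give $Y$ the conditional density $\{1+h_\omega(x)\chi(y)\}/2$.

The conditional VaR remains $2\alpha-1$, the law of $Y$ given $X^{(1)}$ remains uniform, and $\Delta=\alpha h_\omega/2$. For small $c$, these laws therefore lie in $\mathbb A(\underline c\varepsilon_n)$ with $\underline c$ proportional to $c$. Let $\Lambda$ be the likelihood ratio of the sample, averaged over independent uniform signs. Then
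$$\mathbb E_0\Lambda^2=\mathbb E_{\omega,\omega'}\Big(1+\alpha\int h_\omega h_{\omega'}\Big)^n\le\exp\big\{O(c^4n^2J^{-4s-d})\big\}=\exp\{O(c^4)\}.$$
The average power is at most $\tau+(\mathbb E_0\Lambda^2-1)^{1/2}$, which is at most $\tau+\beta$ for small $c$. ∎

**Proof of Theorem 3.4.** By the density bounds, $\sigma$ is bounded away from zero, so (3.3) defines a law for large $n$. Under it, $Z(q(W),Y)$ has conditional mean $e+\delta/\sqrt n$, and the conditional distribution function at $q(W)$ is $\alpha+O(|\delta|/\sqrt n)$. By (3.1) and the lower density bound,
$$\mathrm{ES}(Y|W)=e+\delta/\sqrt n+O(\delta^2/n)\quad\text{uniformly.} \tag{A.7}$$

*Upper bounds.* Define $P_n^-$ by (3.3) with $\min(\delta,0)$ in place of $\delta$. We show that it satisfies $\mathbb H_0$ for large $n$. Let $G$ be its conditional law of $Y$ given $W$, with $\alpha$-quantile $q_G$. Its density lies in $[1/(2C),2C]$, and (A.7) gives $e-O(n^{-1/2})\le\mathrm{ES}(G)\le e$.

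The quantile $q_G$ is uniformly bounded away from $\pm1$. For a small fixed $h$, let $\gamma$ be the signed measure whose density is $1/(6C)$ times
$$-1\ \text{ on }(q_G-2h,q_G-h),\qquad3\ \text{ on }(q_G-h,q_G),\qquad-2\ \text{ on }(q_G,q_G+h).$$
Then $G_u=G+u\gamma$ is a law on $[-1,1]$ for $|u|\le1$, and $\int Z(q_G,y)\,d\gamma(y)=0$. At $z=q_G$, the function $z\mapsto\int Z(z,y)\,dG_{\pm1}(y)$ has value $\mathrm{ES}(G)$ and slope $\mp h/(3C\alpha)$. Its derivative is uniformly Lipschitz. Hence $\mathrm{ES}(G_{\pm1})$ exceeds $\mathrm{ES}(G)$ by a fixed positive amount, and so exceeds $e$ for large $n$.

Let $u_-\le0\le u_+$ be the solutions of $\mathrm{ES}(G_u)=e$ nearest to zero. They are measurable in $W$, and $G$ is a mixture of $G_{u_-}$ and $G_{u_+}$. Adding to $\mathcal F_t$ an unobserved signal that selects the component verifies $\mathbb H_0$.

The log-likelihood ratio of $P_n$ to $P_n^-$ for the sample is $\sum_t\log\{1+\delta_+U_t/(\sigma^2\sqrt n)\}$. Since $P_n^-=P_0$ on $\{\delta>0\}$, it converges under $P_n^-$ to $\mathcal N(-\mathcal I_+/2,\mathcal I_+)$. The Neyman–Pearson lemma and Le Cam's third lemma give the first upper bound. Testing $P_0$ against $P_n$ gives the second.

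*Attainment.* If $\mathcal I_+=0$, reject with probability $\tau$. Otherwise, fix versions of $q$, $\delta$ and $\sigma$ that obey their bounds everywhere, and put
$$\zeta_t=\frac{\delta_+(W_t)\{Z(q(W_t),Y_{t+1})-e_t\}}{\sigma^2(W_t)\sqrt{n\mathcal I_+}},\qquad S_t=\sum_{i\le t}\zeta_i,\qquad V_t=\sum_{i\le t}\zeta_i^2 .$$
Under the null, $\mathbb E[\zeta_t|\mathcal F_t]\le0$ and $|\zeta_t|\le K/\sqrt n$ for a constant $K$. Let $\nu$ be the first $t$ with $V_t>1-K^2/n$, or $n$ if there is none. Then $V_\nu\le1$.

We use Lindeberg's heat equation argument, as in Shafer and Vovk (2001). Let $\xi$ be standard normal. Choose a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with bounded derivatives and $\mathbb E\psi(\xi)<\tau$, and put $H(x,v)=\mathbb E\psi(x+\sqrt{1-v}\,\xi)$. On $\mathbb R\times[0,1]$, the derivatives of $H$ are bounded, $H_x\ge0$ and $H_v+H_{xx}/2=0$. Therefore, for $t\le\nu$,
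$$H(S_t,V_t)-H(S_{t-1},V_{t-1})=H_x(S_{t-1},V_{t-1})\zeta_t+O(n^{-3/2}).$$
Reject with probability $H(S_\nu,V_\nu)$. Uniformly under the null, the rejection probability is at most $\mathbb E\psi(\xi)+O(n^{-1/2})$, which is below $\tau$ for large $n$.

Under $P_n$, we have $\max_t|V_t-t/n|\to0$ and hence $\nu/n\to1$ in probability. The central limit theorem and Kolmogorov's inequality show that $S_\nu$ converges in law to $\xi+\sqrt{\mathcal I_+}$. So the power tends to $\mathbb E\psi(\xi+\sqrt{\mathcal I_+})$. Letting $\psi$ approach $1_{(z_\tau,\infty)}$ gives the first limit.

If $q(W_t)$ is a conditional quantile under the null, then $Z(q(W_t),Y_{t+1})-e_t$ has conditional mean zero. The same test with $(\delta,\mathcal I)$ in place of $(\delta_+,\mathcal I_+)$ then gives the second limit. ∎

**Proof of Proposition 4.1.** With $g(u)=\int_0^u\kappa$, we have
$$\rho_\kappa(F)-\rho_\kappa(G)=\int\{g(G(y))-g(F(y))\}\,dy .$$
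If $\kappa$ is monotone, $g$ is concave or convex, and $\rho_\kappa$ is convex or concave in mixtures.

Suppose that $g$ is not concave. Then there are arbitrarily short intervals $[u_1,u_2]$ with
$$a:=\tfrac12\{g(u_1)+g(u_2)\}-g\big(\tfrac{u_1+u_2}2\big)>0 .$$
Since $g'$ is positive and finite on a set of positive measure, we can choose such an interval and a point $v\in(0,1)$ outside it with $0<g'(v)<\infty$.

For small $\eta$, let $F$ and $G$ equal $u_1$ and $u_2$, respectively, on an interval of length one. Let them equal $v+\eta$ and $v-\eta$ on an adjacent interval of length
$$\ell=\frac{g(u_2)-g(u_1)}{g(v+\eta)-g(v-\eta)}=O(1/\eta).$$
Order the two intervals so that $F$ and $G$ are nondecreasing, and set both to $0$ on the left and $1$ on the right. Then $\rho_\kappa(F)=\rho_\kappa(G)$, while
$$\rho_\kappa\big(\tfrac{F+G}2\big)-\rho_\kappa(F)=a+\ell\,o(\eta)>0$$
for small $\eta$. So $\rho_\kappa$ is not quasi-convex. In the same way, it is not quasi-concave if $g$ is not convex. ∎
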